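# Robust Resource Allocations in Temporal Networks: Tight Approximability under Polyhedral Uncertainty and the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A temporal network consists of $n$ tasks that are linked by precedence relations. Wiesemann, Kuhn and Rustem proved that its worst-case makespan is $\mathcal{NP}$-hard to compute when the task durations range over a polytope. We determine how well this quantity can be approximated when the polytope is given by an arbitrary system of linear inequalities. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves a factor of $n^{1/2-\epsilon}$ for any $\epsilon>0$. This holds even for series-parallel networks and inequality systems with at most $n$ nonzero coefficients, all equal to $\pm1$. Under the same hypothesis, the bound extends to the search for a resource allocation. The exponent is optimal: if the durations are non-negative and affine in the uncertain parameters, then affine decision rules lose a factor of at most $\sqrt n$.

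**Keywords:** Robust Optimisation · Temporal Networks · Hardness of Approximation

## 1 Introduction

Projects, digital circuits and parallel programs all consist of tasks that must wait for one another. Their common model is a *temporal network*, that is, an acyclic digraph $G=(V,E)$ on the tasks $V=\{1,\dots,n\}$ with a single source $1$ and a single sink $n$. An arc $(i,j)$ prevents task $j$ from starting before task $i$ has finished. Let $\mathcal P$ contain the node sets of all paths in $G$. For durations $d\in\mathbb R^n_+$, the *makespan* of the network is

$$\min_{y\in\mathbb R^n_+}\{y_n+d_n : y_j\ge y_i+d_i\ \ \forall (i,j)\in E\}=\max_{P\in\mathcal P}\ \mathbb I_P^\top d. \tag{1}$$

Wiesemann, Kuhn and Rustem [22] let the durations depend on a resource allocation and on uncertain parameters, and they minimise the worst-case makespan. Their Theorem 2.1 shows that, even for a fixed allocation, it is $\mathcal{NP}$-complete to decide whether the worst-case makespan reaches a given threshold. The uncertainty set in that theorem is a cube cut by one budget constraint, so the hardness carries over to general polytopes. The theorem does not say how far from the optimum an efficient method has to stay.

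We answer this question for general polytopes. Assuming ETH, we show that every polynomial-time algorithm loses a factor of $n^{1/2-\epsilon}$ on some instances, whether it estimates the worst-case makespan or only proposes an allocation. We also show that one linear program achieves the factor $\sqrt n$ if the allocations form a polytope and the durations are bi-affine. Under the weaker assumption $\mathcal P\ne\mathcal{NP}$, we obtain the smaller lower bound $2^{(\log n)^{1-\epsilon}}$. Our hard instances use many inequalities with coefficients of both signs. Some enlargement of the model in [22, Theorem 2.1] is necessary, because a single budget constraint admits a fully polynomial-time approximation scheme (see the appendix).

Section 2 states the problem, reviews earlier work and presents the results. Section 3 studies a linear relaxation of a satisfiability problem. Section 4 turns this relaxation into a temporal network and proves the lower bound. The matching upper bound follows in Section 5, and Section 6 lists open questions.

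**Notation** We write $\mathrm e$ for the all-ones vector and $\mathbb I_P$ for the incidence vector of a set $P$. Logarithms are natural, $H$ denotes Shannon entropy and $I$ denotes mutual information. The length of a string $v$ is $|v|$, and the restriction of a function $\sigma$ to a set $S$ is $\sigma|_S$. A maximum over the empty set is zero.

## 2 Robust Resource Allocations

We begin with the problem definitions. We then discuss the related literature and formulate our complexity results.

### 2.1 The Problem under Polyhedral Uncertainty

Let $X$ be a compact set of allocations and $\Xi$ a compact uncertainty set, both nonempty. Task $i$ has the continuous duration function $d_i:X\times\Xi\to\mathbb R_+$. By (1), the robust resource allocation problem of [22] is

$$\min_{x\in X}\ \omega(x),\qquad\text{where}\quad \omega(x)=\max_{\xi\in\Xi}\ \max_{P\in\mathcal P}\ \mathbb I_P^\top d(x;\xi). \tag{$\mathcal{RTN}$}$$

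We call an instance *polyhedral* if $X$ and $\Xi$ are polytopes given by rational inequalities and each $d_i$ is bi-affine with rational coefficients, that is, affine in either argument when the other is fixed.

For a fixed allocation, we consider the following *polyhedral worst-case makespan* (PWCM) problem.

INSTANCE. *A temporal network $G$, vectors $u\in\mathbb N_0^n$ and $w\in\mathbb N_0^l$, and a matrix $W\in\mathbb Z^{l\times n}$.*

OBJECTIVE. *For $\Xi=\{\xi\in[0,1]^n: W\xi\le w\}$, compute $\omega=\max_{\xi\in\Xi}\max_{P\in\mathcal P}\sum_{i\in P}u_i\xi_i$.*

Theorem 2.1 of [22] concerns the case where $W$ is a single non-negative row. An algorithm approximates PWCM *within a factor of $\alpha$* if it returns a number in $[\omega,\alpha\omega]$.

*Series-parallel* networks are built from single tasks by two operations. A series composition joins the sink of each component to the source of the next. A parallel composition adds a new source before all components and a new sink after them. We always set $u_i=0$ for these two new tasks. We call a PWCM instance *simple* if $G$ is series-parallel, $u\in\{0,1\}^n$, $w=0$ and $W$ has entries in $\{-1,0,1\}$. A task is *active* if $u_i=1$ and *inactive* if $u_i=0$.

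### 2.2 Literature Review

The worst-case makespan can be computed in polynomial time if at most a given number of tasks are delayed, whereas general two-stage linear programs with uncertain right-hand sides are strongly $\mathcal{NP}$-hard [17]. The exact complexity of two-stage robust problems is classified in [19]. The closest recent work on temporal networks is by Wu, Demeulemeester and Matuschke [23]. They prove $\mathcal{NP}$-hardness for polyhedral delays, and they rule out factors below $e/(e-1)$ for a non-convex model in which the adversary selects groups of tasks. We are not aware of a published polynomial lower bound for PWCM.

On the algorithmic side, Bertsimas and Goyal [5] study two-stage linear programs with $m$ constraints, uncertain right-hand sides and non-negative first-stage coefficients. They prove that affine decision rules lose a factor of $O(\sqrt m)$ and that this exponent is tight for such rules. Their lower bound does not restrict other algorithms. El Housni, Foussoul and Goyal [12] obtain polylogarithmic factors for bilinear programs over two explicitly given packing polytopes.

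Reductions from probabilistic proof systems to non-convex programs go back to [3, 13]. The closest precursor of our Section 3 is due to Dinur and Manurangsi [10]. Under ETH, they use large overlapping subsets of a formula to show that binary constraint satisfaction is hard to approximate within a factor almost linear in the number of variables; see also [1]. Their alphabets are far larger than this factor, so a network with one task per label would not yield a polynomial bound in $n$.

We borrow several further tools:

- The relaxation in Section 3 is of Sherali–Adams type [21], and we decorrelate it by conditioning as in [2, 20].
- Dobzinski and Vondrák [11] use list-decodable codes to hide satisfying assignments in an objective function. One of our two codes is the Parvaresh–Vardy code [18], as analysed in [14].
- Recursive substitution of series-parallel graphs is a standard amplification device [6, 16].

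The main new ingredients are the nearly optimal estimate in Proposition 3.1 and the network of Section 4, which removes the large alphabet with almost no loss in the exponent.

### 2.3 Complexity Analysis

We use ETH in the following form [15]: no deterministic algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$. Our main result is as follows.

**Theorem 2.1** *Assume ETH and let $\epsilon\in(0,1/2)$.*

*(a) No polynomial-time algorithm approximates PWCM within a factor of $n^{1/2-\epsilon}$, even on simple instances where $W$ has at most $n$ rows and at most $n$ nonzero entries.*

*(b) No polynomial-time algorithm finds, for every polyhedral instance of $\mathcal{RTN}$, an allocation $x$ with $\omega(x)\le n^{1/2-\epsilon}\min_{x'\in X}\omega(x')$. This holds even if $G$ is series-parallel and $X=[0,1]$.*

In particular, under ETH, any bounding scheme for $\mathcal{RTN}$ that is stopped after polynomial time leaves a ratio above $n^{1/2-\epsilon}$ between its bounds on some instances. This includes the scheme of [22]. The next result shows that the exponent cannot be raised.

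**Theorem 2.2** *Let $\Xi$ be convex and let $d(x;\cdot)$ be affine for each $x\in X$. Then every allocation $x$ admits feasible start times that are affine in $\xi$ and whose worst-case makespan is at most $\sqrt n\,\omega(x)$. For polyhedral instances, a linear program of polynomial size yields an allocation and an upper bound on its worst-case makespan that is at most $\sqrt n$ times the optimal value of $\mathcal{RTN}$.*

We prove these theorems in Sections 4 and 5. For comparison, we first record what the approach of [3, 13] gives without ETH.

**Proposition 2.1** *For every $\epsilon\in(0,1)$, it is $\mathcal{NP}$-hard to approximate PWCM on series-parallel networks within a factor of $2^{(\log n)^{1-\epsilon}}$.*

**Proof** By [8], see also [9, Theorem 1.5], satisfiability of formulas of length $m$ has a verifier with the following properties. It selects one of $L=m^{O(1)}$ tests uniformly at random. Each test reads at most $r=O(1)$ fixed positions of a proof over an alphabet of size $m^{O(1)}$. For a satisfiable formula, some proof passes all tests. Otherwise, no proof passes more than a fraction $\eta=2^{-(\log m)^{1-\epsilon/2}}$ of them. We may assume that every test has an accepting answer.

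Create an active task $(c,a)$ for each test $c$ and each accepting answer $a$. Compose the tasks of one test in parallel and the tests in series. Append an inactive task $(z,b)$ for each position $z$ and symbol $b$. Impose $\sum_b\xi_{z,b}\le1$ for all $z$, and $\xi_{c,a}\le\xi_{z,a_z}$ whenever $c$ reads $z$. A satisfiable formula gives $\omega=L$.

Now let the formula be unsatisfiable. Fix $\xi\in\Xi$ and a source–sink path, which selects an answer $a^c$ for every test. Draw a random proof with independent positions such that position $z$ equals $b$ with probability at least $\xi_{z,b}$. It passes test $c$ with probability at least $\prod_z\xi_{z,a^c_z}\ge(\xi_{c,a^c})^r$, where $z$ ranges over the positions read by $c$. Jensen's inequality gives $\sum_c\xi_{c,a^c}\le L\eta^{1/r}$. Since $n=m^{O(1)}$, we have $\eta^{-1/r}>2^{(\log n)^{1-\epsilon}}$ for large $m$. ∎

## 3 Block-Wise Problem Formulation

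In this section we describe a formula through probability measures on large blocks of variables. We show that, for an unsatisfiable formula, the largest atoms of these measures have a very small sum.

Throughout Sections 3 and 4, we fix $\delta\in(0,1/4)$ with $1/\delta\in\mathbb N$ and set $D=32/\delta$. We consider a 3-CNF formula $\varphi$ with at most $m$ clauses. Asymptotic statements refer to $m\to\infty$, and $m$ is assumed to be sufficiently large in terms of $\delta$.

We use the quasi-linear PCP theorem [4, 7] as stated in [10, Theorem 6]. There are positive constants $c_0,\gamma_0,\Delta_0$ and a polynomial-time algorithm that converts $\varphi$ into a 3-CNF formula with $O(m\log^{c_0}m)$ clauses, in which every variable occurs at most $\Delta_0$ times. The new formula is satisfiable if $\varphi$ is. Otherwise, every assignment violates at least a fraction $\gamma_0$ of its clauses.

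Let $p$ be the smallest prime with $p^D\ge m\log^{c_0+1}m$, and set

$$\mathbb F=\mathbb F_p,\qquad k=p^D=m^{1+o(1)},\qquad R=\lceil\log^2p\rceil.$$

Introduce a *point* for each variable and each clause of the new formula. A point takes a value in $\Sigma=\{1,\dots,7\}$, which encodes a truth value or a satisfying assignment of the clause, respectively. For each occurrence of a variable in a clause, a *constraint* on the corresponding ordered pair of points requires consistency. Take as many disjoint copies of this system as fit into $k$ points, fill up with unconstrained points, and identify the points with $\mathbb F^D$. The copies occupy at least half of the points. With $\Delta=\max\{3,\Delta_0\}$ and $\gamma=\gamma_0/8$, we obtain:

(P1) **Sparsity.** Every point occurs in at most $\Delta$ constraints.

(P2) **Gap.** If $\varphi$ is satisfiable, some assignment $\mathbb F^D\to\Sigma$ satisfies all constraints. Otherwise, every assignment violates at least $\gamma k$ constraints.

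Each $a\in\mathbb F^D$ defines a *block*

$$B_a=\Big\{z\in\mathbb F^D: z_D=a_D+\sum_{i<D}a_iz_i\Big\}.$$

There are $k$ blocks, each with $k/p$ points. Let $\mathcal S$ contain all unions of at most $R$ blocks, including the empty union. For $S\in\mathcal S$, let $\mathcal A(S)$ contain the assignments $S\to\Sigma$ that satisfy all constraints with both points in $S$. A *consistent family* $\mu$ consists of numbers $\mu_S(\sigma)\in[0,1]$, for $S\in\mathcal S$ and $\sigma\in\mathcal A(S)$, such that

$$\mu_{S'}(\sigma')=\sum_{\sigma\in\mathcal A(S):\ \sigma|_{S'}=\sigma'}\mu_S(\sigma)\qquad\text{for all }S'\subseteq S\text{ in }\mathcal S,\ \sigma'\in\mathcal A(S'). \tag{2}$$

Taking $S'=\emptyset$ shows that each $\mu_S$ is a measure of total mass at most one.

Our analysis needs a rounding result. A *labelled block* is a pair $(B,\sigma)$ with $\sigma:B\to\Sigma$. We say that $(B,\sigma)$ *conflicts* with $(B',\sigma')$ if some constraint on a pair $(z,z')\in B\times B'$ is violated by $(\sigma(z),\sigma'(z'))$.

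**Lemma 3.1** *Let $\nu$ be a distribution on labelled blocks under which every block has probability at most $p^{-3}$. If two independent samples conflict with probability $\eta$, then some assignment violates at most $4\Delta k(\eta+p^{-1/2}+p^{-2})$ constraints.*

**Proof** Let $M$ be the matrix with entries $M_{Bz}=\mathbf 1[z\in B]-1/p$. A uniformly random block contains each point with probability $1/p$. For two distinct points, these events are disjoint if the points share their first $D-1$ coordinates, and independent otherwise. Hence $M^\top M/k$ is block diagonal, with diagonal blocks $\mathrm{Id}/p-\mathrm e\mathrm e^\top/p^2$ of order $p$. The spectral norm of $M$ therefore satisfies $\|M\|^2\le k/p$.

Let $\bar\nu$ be the vector of block probabilities, so that $\|\bar\nu\|_2^2\le p^{-3}$. Let $\rho_z$ be the probability that the sampled block contains $z$. Then

$$\|\rho-\mathrm e/p\|_2^2=\|M^\top\bar\nu\|_2^2\le kp^{-4}.$$

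Call $z$ *rare* if $\rho_z<1/(2p)$. There are at most $4k/p^2$ rare points, and they occur in at most $4\Delta k/p^2$ constraints.

Give arbitrary values to the rare points. Independently for every other point $z$, sample $(B,\sigma)$ from $\nu$ conditioned on $z\in B$, and give $z$ the value $\sigma(z)$. Let $\chi(B,B')$ count the constraints on pairs in $B\times B'$. The expected number of violated constraints without rare points is at most

$$4p^2\;\mathbb E\big[\chi(B,B')\,\mathbf 1[\text{conflict}]\big], \tag{3}$$

where the expectation refers to two independent samples from $\nu$.

Fix $B'$ and let $g_z$ count the constraints on pairs in $\{z\}\times B'$. By (P1), we have $\mathrm e^\top g\le\Delta k/p$ and $\|g\|_2^2\le\Delta^2k/p$. Moreover, $\chi(B,B')=\mathrm e^\top g/p+(Mg)_B$ and

$$\sum_B\bar\nu_B\,|(Mg)_B|\le\|\bar\nu\|_2\,\|M\|\,\|g\|_2\le\Delta kp^{-5/2}.$$

Thus (3) is at most $4\Delta k(\eta+p^{-1/2})$. Adding the constraints at rare points proves the claim. ∎

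The sum in the next proposition can equal $k^r$ if $\varphi$ is satisfiable.

**Proposition 3.1** *If $\varphi$ is unsatisfiable, then every consistent family $\mu$ and every $r\in\{0,\dots,R\}$ satisfy*

$$\sum_{(B_1,\dots,B_r)}\ \max_\sigma\ \mu_{B_1\cup\dots\cup B_r}(\sigma)\le k^{\delta R},$$

*where the sum ranges over all $r$-tuples of blocks.*

**Proof** Denote the sum by $Z$ and assume that $Z>k^{\delta R}$. Since $Z\le k^r$, we have $r>\delta R$. We construct a distribution to which Lemma 3.1 applies with $\eta=o(1)$.

For each $S$ with $\mathcal A(S)\neq\emptyset$, fix a maximiser $\sigma_S$ of $\mu_S$. Draw a tuple $\mathbf B=(B_1,\dots,B_r)$ with probability $\mu_S(\sigma_S)/Z$, where $S=B_1\cup\dots\cup B_r$, and set $Y_i=(B_i,\sigma_S|_{B_i})$. The labelled blocks $Y_1,\dots,Y_r$ are functions of $\mathbf B$, and they never conflict with each other. They are exchangeable because $S$ does not depend on the order of the blocks. Write $Y_{\le i}=(Y_1,\dots,Y_i)$.

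We first make two labelled blocks almost independent. Let $h_i=H(Y_{i+1}\mid Y_{\le i})$. By exchangeability,

$$h_i-h_{i+1}=I(Y_{i+1};Y_{i+2}\mid Y_{\le i})\ge0.$$

Set $\tau=\lfloor\delta R/4\rfloor$. Since $\sum_{i<r}h_i=H(\mathbf B)\le R\log k$, we have $h_\tau\le R\log k/\tau$. Hence there is an index $i$ with $\tau\le i<2\tau$ and

$$I(Y_{i+1};Y_{i+2}\mid Y_{\le i})\le\frac{R\log k}{\tau^2}=o(1). \tag{4}$$

Next we show that $B_{i+1}$ retains much entropy. A value $y$ of $Y_{\le i}$ specifies $i$ blocks and an assignment on their union. Let $\mu(y)$ be the mass that $\mu$ gives to this assignment. Then $\sum_y\mu(y)\le k^i$. By (2), every tuple that produces $y$ has probability at most $\mu(y)/Z$. Writing $\pi(y)=\mathbb P[Y_{\le i}=y]$ and using Jensen's inequality, we obtain

$$H(\mathbf B\mid Y_{\le i})\ \ge\ \sum_y\pi(y)\log\frac{Z\pi(y)}{\mu(y)}\ \ge\ \log Z-\log\sum_y\mu(y)\ \ge\ \frac{\delta R}{2}\log k.$$

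Subadditivity and exchangeability now give $H(B_{i+1}\mid Y_{\le i})\ge(\delta/2)\log k$.

The entropy of a block never exceeds $\log k$. The values $y$ with

$$H(B_{i+1}\mid Y_{\le i}=y)\ge(\delta/4)\log k \tag{5}$$

therefore have total probability at least $\delta/4$. By (4), one of them satisfies $I(Y_{i+1};Y_{i+2}\mid Y_{\le i}=y)=o(1)$. Condition on this value, and let $\nu_0$ be the common law of $Y_{i+1}$ and $Y_{i+2}$. Let $\eta_0$ be the conflict probability under $\nu_0\otimes\nu_0$. The joint law of $(Y_{i+1},Y_{i+2})$ is supported on non-conflicting pairs, so its relative entropy with respect to $\nu_0\otimes\nu_0$ is at least $-\log(1-\eta_0)\ge\eta_0$. This relative entropy is the mutual information, and hence $\eta_0=o(1)$.

Finally, call a block *light* if its probability under $\nu_0$ is at most $k^{-\delta/8}=p^{-4}$. Let $\beta$ be the total probability of the light blocks. At most $k^{\delta/8}$ blocks are not light, so (5) implies

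$$(\delta/4)\log k\le\log2+(\delta/8)\log k+\beta\log k.$$

Thus $\beta\ge\delta/16$. Let $\nu$ be $\nu_0$ conditioned on the block being light. Under $\nu$, every block has probability at most $16p^{-4}/\delta\le p^{-3}$, and the conflict probability is at most $\eta_0/\beta^2=o(1)$. Lemma 3.1 yields an assignment that violates $o(k)$ constraints, in contradiction to (P2). ∎

## 4 Lower Bounds

We now construct a network in which a path answers a sequence of questions. Questions and answers are single elements of $\mathbb F$. Each round multiplies the number of active tasks by $p^2$ and their number on a path by $p$. To reach the exponent $1/2$, we must ensure that an unsatisfiable formula loses almost the entire factor $p$ in each round. For this purpose every question serves three times: it helps to select a block, and it helps to select a position in each of two codes.

Set

$$T=DR,\qquad J=(D+3)/\delta,\qquad q=p^J,\qquad s=J+2,$$

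$$\kappa=\lceil\log p\rceil,\qquad K=Rp^{D-1},\qquad N=p^K.$$

Here $J$ and $s$ are constants, every $S\in\mathcal S$ has at most $K$ points, and $\log N=m^{1-1/D+o(1)}$. We identify $\mathbb F^J$ with $\mathbb F_q$.

The first code maps elements of $\mathbb F_q^s$ to *words*, that is, to vectors in $\mathbb F^p$ whose positions are indexed by $\mathbb F$.

**Lemma 4.1** *In time $p^{O(p)}$ one can construct a map $C:\mathbb F_q^s\to\mathbb F^p$ with the following property. For every word $b$, there are at most $p^2$ elements $\zeta\in\mathbb F_q^s$ for which $C(\zeta)$ agrees with $b$ in $\kappa$ or more positions.*

**Proof** We choose the words $C(\zeta)$ one at a time. Let $n_b$ count the choices so far that agree with $b$ in at least $\kappa$ positions, and let $\Phi=\sum_b2^{n_b}$. Initially, $\Phi=p^p$. A uniformly random word increases a given $n_b$ with probability at most

$$\binom p\kappa p^{-\kappa}\le\frac1{\kappa!}\le q^{-s}.$$

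The last inequality holds because $\log(\kappa!)/\log p\to\infty$. Exhaustive search thus finds a word that increases $\Phi$ by a factor of at most $1+q^{-s}$. After all $q^s$ choices we have $\Phi\le3p^p$, which implies $n_b\le p^2$ for all $b$. ∎

The second code is the Parvaresh–Vardy code. Fix an irreducible polynomial $Q$ of degree $K$ over $\mathbb F_q$, which exhaustive search finds in time $N^{O(1)}$. For a polynomial $f$ over $\mathbb F_q$ of degree less than $K$ and for $y\in\mathbb F_q$, define

$$\Pi(f,y)=\big((f^{p^i}\bmod Q)(y)\big)_{i=0}^{s-1}\in\mathbb F_q^s.$$

Guruswami, Umans and Vadhan [14, Theorem 3.3] prove that every set $\mathcal F$ of at most $p^s$ such polynomials satisfies

$$\big|\{(y,\Pi(f,y)):f\in\mathcal F,\ y\in\mathbb F_q\}\big|\ \ge\ |\mathcal F|\,\big(q-(K-1)(p-1)s\big). \tag{6}$$

**Lemma 4.2** *Let $\Lambda_y\subseteq\mathbb F_q^s$ satisfy $|\Lambda_y|\le p^2$ for each $y\in\mathbb F_q$. Then fewer than $p^s$ polynomials $f$ of degree less than $K$ satisfy $\Pi(f,y)\in\Lambda_y$ for more than $p^{D+1}$ values of $y$.*

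**Proof** Otherwise, let $\mathcal F$ contain exactly $p^s=qp^2$ such polynomials. The left-hand side of (6) is then at most

$$qp^2+p^s(q-p^{D+1})=p^s(q+1-p^{D+1}).$$

This contradicts (6), because $(K-1)(p-1)s\le sRp^D=o(p^{D+1})$. ∎

For each $S\in\mathcal S$, we identify the assignments on $S$ with distinct polynomials of degree less than $K$. To do so, we embed $\Sigma$ in $\mathbb F_q$ and read the values, in a fixed order, as coefficients.

A *question string* is a string $v$ over $\mathbb F$ with $|v|\le T$. Its first $\lfloor|v|/D\rfloor$ consecutive groups of $D$ symbols specify blocks. We denote their union by $S(v)$ and abbreviate $\mu_{S(v)}$ by $\mu_v$. If $v'$ is a prefix of $v$, then $S(v')\subseteq S(v)$. For an assignment $\sigma$ whose domain contains $S(v)$, define

$$\psi_v(\sigma)=\begin{cases}\Pi(\sigma|_{S(v')},y)&\text{if }v=v'y\text{ with }|y|=J,\\ 0&\text{if }|v|<J.\end{cases}$$

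For $|v|<T$ and $i\in\mathbb F$, the *answer* of $\sigma$ to the string $vi$ is

$$\operatorname{ans}(vi,\sigma)=C(\psi_v(\sigma))_i. \tag{7}$$

It depends only on $\sigma|_{S(v)}$. We write $\operatorname{Ans}(v,\sigma)\in\mathbb F^{|v|}$ for the sequence of answers to the nonempty prefixes of $v$.

**Definition 4.1 (Base Instance)** *For strings $v,a$ over $\mathbb F$ of equal length $t\le T$, define the network $G(v,a)$ recursively.*

1. *If $t=T$, then $G(v,a)$ is a single active task $(v,a)$.*
2. *If $t<T$, then $G(v,a)$ is a series composition of $p$ stages, indexed by $i\in\mathbb F$. Stage $i$ is the parallel composition of the networks $G(vi,aj)$, $j\in\mathbb F$.*

*The instance $\mathcal I$ consists of the network for two empty strings, followed in series by one inactive task for each pair $S\in\mathcal S$, $\sigma\in\mathcal A(S)$. The component of $\xi$ that belongs to this task is denoted by $\mu_S(\sigma)$. The uncertainty set is defined by $0\le\xi\le\mathrm e$, the equations (2), and*

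$$\xi_{v,a}\le\sum_{\sigma\in\mathcal A(S(v)):\ \operatorname{Ans}(v,\sigma)=a}\mu_v(\sigma)\qquad\text{for all }v,a\in\mathbb F^T. \tag{8}$$

After each equation is written as two inequalities, $\mathcal I$ is a simple instance with $p^{2T}$ active tasks. Define the *size* of an instance as its total number of tasks, arcs, rows of $W$ and nonzero entries of $W$. Since $|\mathcal S|\le(k+1)^R$ and $|\mathcal A(S)|\le7^K$, the size of $\mathcal I$ is $2^{O(K)}$ and hence at most $N$. The instance can be constructed in time $N^{O(1)}$.

The source–sink paths of $\mathcal I$ correspond to *strategies*, that is, to maps $c$ from the nonempty question strings to $\mathbb F$. For each $v=v_1\dots v_T$, the path of $c$ contains exactly one active task $(v,a)$, namely the one with $a_t=c(v_1\dots v_t)$ for all $t$.

**Proposition 4.1** *The worst-case makespan of $\mathcal I$ equals $p^T$ if $\varphi$ is satisfiable. Otherwise, it is at most $p^{3\delta T}$.*

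**Proof** No path contains more than $p^T$ active tasks. If $\varphi$ is satisfiable, let $\sigma^*$ satisfy all constraints and let $\mu_S$ be the unit mass at $\sigma^*|_S$. Then (8) allows all active tasks on the path of the strategy $c(v)=\operatorname{ans}(v,\sigma^*)$ to have duration one.

Now let $\varphi$ be unsatisfiable. Fix a point of the uncertainty set and a strategy $c$. Define

$$\mathcal L_v=\{\sigma\in\mathcal A(S(v)):\operatorname{ans}(v',\sigma)=c(v')\text{ for all nonempty prefixes }v'\text{ of }v\}$$

and $\lambda_t=\sum_{|v|=t}\mu_v(\mathcal L_v)$. By (8), the duration of the path is at most $\lambda_T$. We show that

$$\lambda_{t+1}\le\kappa\lambda_t+p^{D+2}\lambda_{t-J}+p^{2J+D+3+\delta T}\qquad\text{for }J\le t<T. \tag{9}$$

For $|v|=t$, let $\Lambda(v)$ contain those $\zeta\in\mathbb F_q^s$ for which $C(\zeta)$ agrees with the word $(c(vi))_{i\in\mathbb F}$ in at least $\kappa$ positions. Lemma 4.1 gives $|\Lambda(v)|\le p^2$. Membership in $\mathcal L_{vi}$ depends only on the restriction to $S(v)$. Hence (2) and (7) imply

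$$\begin{aligned}\sum_{i\in\mathbb F}\mu_{vi}(\mathcal L_{vi})&=\sum_{\sigma\in\mathcal L_v}\mu_v(\sigma)\,\big|\{i:C(\psi_v(\sigma))_i=c(vi)\}\big|\\&\le\kappa\,\mu_v(\mathcal L_v)+p\,\mu_v\big(\{\sigma\in\mathcal L_v:\psi_v(\sigma)\in\Lambda(v)\}\big).\end{aligned} \tag{10}$$

Write $v=v'y$ with $|y|=J$. Every element of $\mathcal L_v$ restricts to an element of $\mathcal L_{v'}$. By (2), the last measure in (10) is therefore at most

$$\mu_{v'}\big(\{\sigma\in\mathcal L_{v'}:\Pi(\sigma,y)\in\Lambda(v'y)\}\big). \tag{11}$$

Fix $v'$ and apply Lemma 4.2 to the lists $\Lambda(v'y)$. Apart from fewer than $p^s$ exceptions, each $\sigma$ is counted in (11) for at most $p^{D+1}$ values of $y$. Each exception is counted at most $q$ times. The sum of (11) over $y$ is thus at most

$$p^{D+1}\mu_{v'}(\mathcal L_{v'})+p^{2J+2}\max_\sigma\mu_{v'}(\sigma).$$

Each tuple of blocks is specified by at most $p^D$ strings of length $t-J$. Proposition 3.1 consequently gives

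$$\sum_{|v'|=t-J}\max_\sigma\mu_{v'}(\sigma)\le p^Dk^{\delta R}=p^{D+\delta T}.$$

Summing (10) over $v$ proves (9).

Let $A=3p^{2J+D+3+\delta T}$. We claim that $\lambda_t\le Ap^{\delta t}$ for all $t\le T$. For $t\le J$ this follows from $\lambda_t\le p^t$. In the induction step, each of the three terms in (9) is at most $Ap^{\delta(t+1)}/3$, because $\kappa\le p^\delta/3$ and $p^{D+2-\delta J}=1/p$. Since $T\to\infty$, we conclude that

$$\lambda_T\le3p^{2J+D+3+2\delta T}\le p^{3\delta T}.\qquad∎$$

The gap in Proposition 4.1 is almost the square root of the number of active tasks. However, most tasks of $\mathcal I$ are inactive. Repeated substitution removes this imbalance.

**Proposition 4.2** *In deterministic time $2^{o(m)}$ one can construct a simple instance with $n$ tasks and a number $L$ with the following properties.*

*(a) The numbers $n$ and $L$ depend only on $m$ and $\delta$, and $n\to\infty$.*

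*(b) The matrix $W$ has at most $n$ rows and at most $n$ nonzero entries.*

*(c) If $\varphi$ is satisfiable, then $\omega=L$. Otherwise, $\omega<L/n^{1/2-2\delta}$.*

**Proof** Let $\Xi_1=\{\xi:0\le\xi\le\mathrm e,\ W_1\xi\le0\}$ and $\omega_1$ be the uncertainty set and the worst-case makespan of $\mathcal I_1=\mathcal I$. We obtain $\mathcal I_{\ell+1}$ from $\mathcal I_\ell$ by replacing every active task $i$ with the series composition of $i$, now inactive, and a new copy of $\mathcal I$. All old inequalities are kept. The parameters $\xi'$ of the copy must satisfy $W_1\xi'\le0$ and $\xi'\le\xi_i\mathrm e$. The resulting instance is simple.

For fixed old parameters, the parameters of the copies range independently over the sets $\xi_i\Xi_1$. The largest makespan of copy $i$ is thus $\xi_i\omega_1$. Since (1) is monotone and positively homogeneous in the durations, induction shows that $\mathcal I_\ell$ has the worst-case makespan $\omega_1^\ell$.

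Let $\alpha=p^{2T}$. The instance $\mathcal I_\ell$ comprises $1+\alpha+\dots+\alpha^{\ell-1}\le\alpha^\ell$ copies of $\mathcal I$, each of which contributes at most $5N$ to its size. Choose the smallest $\ell$ with $\alpha^{\delta\ell}\ge5N$, and set

$$n=\alpha^{(1+\delta)\ell},\qquad L=p^{T\ell}.$$

The number $n$ is an integer because $\delta T=32R$. It bounds the size of $\mathcal I_\ell$, and $n\le(\alpha(5N)^{1/\delta})^{1+\delta}=2^{o(m)}$. Append inactive tasks in series until there are exactly $n$ tasks. This establishes (a), (b) and the running time.

By Proposition 4.1, we have $\omega=L$ if $\varphi$ is satisfiable. Otherwise,

$$\omega\le p^{3\delta T\ell}=L\,n^{-(1-3\delta)/(2+2\delta)}.$$

Since $(1+\delta)(1-4\delta)<1-3\delta$, assertion (c) follows. ∎

**Proof of Theorem 2.1** Choose $\delta\le\epsilon/4$. On the instances of Proposition 4.2, an algorithm as in (a) would return a value below $L$ exactly when $\varphi$ is unsatisfiable. It would thus decide satisfiability in time $2^{o(m)}$, contrary to ETH.

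As for (b), assume that such an algorithm exists. Let $\varphi^0$ and $\varphi^1$ be two formulas with at most $m$ clauses. Apply Proposition 4.2 to both, and denote the worst-case makespans by $\omega^0$ and $\omega^1$. Compose the two networks in series and take the product of their uncertainty sets. Multiply the durations in the first network by $x\in[0,1]$ and those in the second by $1-x$. This polyhedral instance has $2n$ tasks and satisfies

$$\omega(x)=x\,\omega^0+(1-x)\,\omega^1.$$

If only $\varphi^0$ is satisfiable, the returned allocation obeys

$$xL\le(2n)^{1/2-\epsilon}\,\omega^1<L/2,$$

so $x<1/2$. By symmetry, $x>1/2$ if only $\varphi^1$ is satisfiable. Selecting $\varphi^0$ when $x<1/2$ and $\varphi^1$ otherwise therefore yields a satisfiable formula whenever one of the two is satisfiable.

Given any formula, we apply this rule to the two formulas that fix one variable by a unit clause, and we repeat until all variables are fixed. The number of clauses grows by a factor of at most four. The final assignment satisfies the original formula if any assignment does. The total time is $2^{o(m)}$, which again contradicts ETH. ∎

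## 5 Upper Bounds

An *affine decision rule* for the allocation $x$ is an affine map $y:\Xi\to\mathbb R^n_+$ with

$$y_j(\xi)\ge y_i(\xi)+d_i(x;\xi)\qquad\text{for all }(i,j)\in E,\ \xi\in\Xi.$$

Square-root guarantees for such rules originate with Bertsimas and Goyal [5]. We give a direct argument for temporal networks. It has the constant one, does not depend on the number of arcs, and allows the coefficients of $\xi$ to depend on the allocation.

**Proof of Theorem 2.2** Fix $x$ and set $\bar d_i=\max_{\xi\in\Xi}d_i(x;\xi)$. Note that $\bar d_i\le\omega(x)$. For $\theta\in[0,1]^n$, let $y^0$ be the early start schedule for the durations $(1-\theta_i)\bar d_i$. Write $i\prec j$ if $i\ne j$ and $G$ contains a path from $i$ to $j$, and define

$$y_j(\xi)=y_j^0+\sum_{i\prec j}\theta_i\,d_i(x;\xi).$$

This map is affine and non-negative on $\Xi$. For $(i,j)\in E$, the predecessors of $j$ include $i$ and all predecessors of $i$. Hence

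$$y_j(\xi)-y_i(\xi)\ge(1-\theta_i)\bar d_i+\theta_id_i(x;\xi)\ge d_i(x;\xi),$$

so $y$ is an affine decision rule.

Let $F$ be the convex hull of the vectors $\mathbb I_P$, $P\in\mathcal P$. By (1), the worst-case makespan of this rule is at most

$$\max_{(f,\xi)\in F\times\Xi}\ \sum_{i\in V}\big[(1-\theta_i)\bar d_if_i+\theta_id_i(x;\xi)\big].$$

The sum is affine in $\theta$ for fixed $(f,\xi)$ and affine in $(f,\xi)$ for fixed $\theta$. Both domains are convex and compact. By the minimax theorem, the best $\theta$ achieves the value

$$\max_{(f,\xi)\in F\times\Xi}\ \sum_{i\in V}\min\{\bar d_if_i,\ d_i(x;\xi)\}.$$

We bound each minimum by the geometric mean and apply the Cauchy–Schwarz inequality:

$$\sum_{i\in V}\sqrt{\bar d_i\,f_i\,d_i(x;\xi)}\ \le\ \Big(\sum_{i\in V}\bar d_i\Big)^{1/2}\big(f^\top d(x;\xi)\big)^{1/2}\ \le\ \sqrt n\,\omega(x).$$

This proves the first assertion.

For a polyhedral instance, we minimise a scalar $\tau$ over all $x\in X$ and all affine decision rules, subject to $y_n(\xi)+d_n(x;\xi)\le\tau$ on $\Xi$. This is the model of [22, Section 2.2]. Each of its $|E|+n+1$ robust constraints is affine in $\xi$, with coefficients that are affine in the decision variables. Linear programming duality converts it into a linear program of polynomial size. Every feasible solution satisfies $\omega(x)\le\tau$. By the first assertion, the optimal $\tau$ is at most $\sqrt n\min_{x\in X}\omega(x)$. ∎

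## 6 Conclusion

Assuming ETH, the best exponent of a polynomial-time approximation for polyhedral instances of $\mathcal{RTN}$ is $1/2$. Affine decision rules attain it, and the lower bound already holds for series-parallel networks with sparse inequality systems.

Two questions remain open here. The first is whether the lower bound $n^{1/2-\epsilon}$ follows from $\mathcal P\neq\mathcal{NP}$ alone, since our reduction takes subexponential time. The second concerns uncertainty sets that are defined by many budget constraints with non-negative coefficients. Conditions (2) and (8) use both signs, so Theorem 2.1 does not cover such sets.

## Appendix: A Single Budget Constraint

Assume that $W$ is a single non-negative row, as in [22, Theorem 2.1]. The usual rounding argument for knapsack problems then yields a fully polynomial-time approximation scheme for PWCM.

Let $\omega_0=\max_i\max_{\xi\in\Xi}u_i\xi_i$, so that $\omega_0\le\omega\le n\omega_0$. We may assume that $\omega_0>0$. Take an optimal pair $(\xi,P)$, set $\xi_i=0$ outside $P$, and round every duration $u_i\xi_i$ down to a multiple of $\epsilon\omega_0/n$. This preserves feasibility and reduces the duration of $P$ by at most $\epsilon\omega$.

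For every task $j$ and every integer $0\le t\le n^2/\epsilon$, consider the least budget with which a path ending in $j$ attains the rounded duration $t\epsilon\omega_0/n$. These values can be computed in topological order by enumerating the predecessor of $j$ and the rounded duration of $j$. The largest duration that fits into the budget lies in $[(1-\epsilon)\omega,\omega]$. The running time is polynomial in the input length and $1/\epsilon$.
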